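# Sharp Dimension Conditions for a Consistent Estimate of a Nonparametric Scale Parameter

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Sievers's window estimate of $\gamma=\int f^2<\infty$ is studied in a linear model with independent errors of common density $f$ and an arbitrary fixed design with $p=p_n$ columns. The fit is only required to be consistent in a weak sense, at no particular rate. For a window of order $n^{-1/2}$ and Sievers's condition on the weights, the estimate is shown to be consistent if $p=o(n^{1/2})$. For equal weights, or weights bounded by a multiple of these, it is consistent if $p=o(n^{3/4}/\log\log n)$. The iterated logarithm can be dropped if $\int f^r<\infty$ for some $r>2$. In the worst case over the designs, fits, weights and densities allowed, each of the three conditions is also necessary. Corresponding results are obtained for other window widths. With a wider window and a suitable fit, every $p=o(n)$ is covered. Beyond that range no estimate is consistent for all designs, uniformly in the coefficients.

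## 1. INTRODUCTION

Suppose that

$$Y=\beta_0\mathbf 1+X\beta+e, \tag{1.1}$$

where $X$ is a known $n\times p$ matrix and $e_1,\dots,e_n$ are independent with density $f$. Wilcoxon estimates and tests in this model are standardized by $\gamma=\int f^2$.

Given a fit $\hat\beta$, let $\hat Z=Y-X\hat\beta$. Choose nonrandom weights $a_{ij}\ge0$ with $\sum_{i<j}a_{ij}=1$ and put

$$\hat H_n(u)=\sum_{i<j}a_{ij}1\{|\hat Z_i-\hat Z_j|\le u\},\qquad \hat t_\alpha=\inf\{u:\hat H_n(u)\ge\alpha\}.$$

For a fixed $0<\alpha<1$ and a sequence $h_n\to0$, the window and nearest neighbor estimates of $\gamma$ are

$$\hat\gamma=\frac{\hat H_n(\hat t_\alpha h_n)}{2\hat t_\alpha h_n},\qquad \gamma^*=\frac{h_n}{2\hat t_{h_n}}. \tag{1.2}$$

Sievers (1982) introduced these estimates with $h_n=n^{-1/2}$, following work of Lehmann (1963) and Schweder (1975). He obtained consistency, without symmetry of $f$, from a uniform convergence theorem for the weighted distribution function. In the linear model his result needs a fixed $p$, a design without dominant rows, and an equivariant $\sqrt n$-consistent fit.

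Koul, Sievers and McKean (1987) extended the estimate to general scores, and Aubuchon and Hettmansperger (1989) studied related inference under asymmetric errors. In both papers $p$ is fixed. Optimal rates when the errors are observed were found by Bickel and Ritov (1988); see also Giné and Nickl (2008).

For growing $p$, Mammen (1996) analyzed the empirical process of the residuals, and Cai, Guo, Lian and Zhu (2024) considered a pairwise residual statistic with bandwidth bounded away from zero. The closest general tools are local maximal inequalities for $U$-processes, such as those of Giné and Mason (2007) and Fan, Han, Li and Zhou (2020). Theorem 2.1(ii) of the latter paper displays the dimension. For kernels with variance of order $n^{-1/2}$ it bounds the degenerate part by a multiple of $(p/n)^{5/4}\log(n/p)$, which has the required order $o(n^{-1/2})$ only if $p=o(n^{3/5})$.

This paper determines how fast $p$ may grow in Sievers's uniform convergence theorem and in its consistency corollaries. No condition is placed on $X$, and neither a rate nor equivariance is asked of the fit. For $h_n=n^{-1/2}$ the answer is as follows.

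| Weights | Density | Sharp condition |
|---|---|---|
| $\sum a_{ij}^2=O(n^{-2})$ | $\int f^2<\infty$ | $p=o(n^{1/2})$ |
| $\max a_{ij}=O(n^{-2})$ | $\int f^r<\infty$ for some $r>2$ | $p=o(n^{3/4})$ |
| $\max a_{ij}=O(n^{-2})$ | $\int f^2<\infty$ | $p=o(n^{3/4}/\log\log n)$ |

The exponent $3/4$ arises because a fit can tie $p$ residuals and so create about $p^2/2$ close pairs. Chatterjee and Harel (2020) showed that such a clique also governs the upper tail of the edge count of a random geometric graph. The iterated logarithm arises because, for some square integrable densities, each coefficient can add about $\log\log n$ residuals to the clique.

The proofs use symmetrization and chaining in the manner of Nolan and Pollard (1987), together with a counting argument of the sample compression type (Floyd and Warmuth, 1995). Only the Wilcoxon parameter in the linear model is considered. General scores, and the abstract parameter sets that Sievers also allows, are not treated.

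## 2. MAIN RESULTS

The results of this section are proved in the Appendix. The density $f$ is fixed, while $X$, $\beta$, $p\ge1$ and the weights may depend on $n$.

Let $V_n$ be the column space of $X$. For $\eta\in V_n$ write $Z_i(\eta)=e_i-\eta_i$ and

$$H_n(u,\eta)=\sum_{i<j}a_{ij}1\{|Z_i(\eta)-Z_j(\eta)|\le u\}.$$

With $\hat\eta=X(\hat\beta-\beta)$ we have $\hat H_n(u)=H_n(u,\hat\eta)$.

**ASSUMPTION (A1)** $\gamma=\int f^2<\infty$.

**ASSUMPTION (A2)** $h_n\to0$ and $n^2h_n/(\log n)^6\to\infty$.

**ASSUMPTION (A3)** $n^2\sum_{i<j}a_{ij}^2\le B$ for a constant $B$.

**ASSUMPTION (A3′)** $n^2\max_{i<j}a_{ij}\le B$ for a constant $B$.

Assumption (A3) is Sievers's condition. It follows from (A3′), which holds for equal weights.

Under (A1) the density $g(d)=\int f(x)f(x+d)\,dx$ of $e_1-e_2$ is continuous, and $0\le g\le g(0)=\gamma$. Hence

$$\bar H_n(u,\eta):=EH_n(u,\eta)=\sum_{i<j}a_{ij}\int_{-u}^u g(\eta_i-\eta_j+x)\,dx\le2\gamma u. \tag{2.1}$$

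Define

$$\Delta_n(h)=E\sup_{\eta\in V_n,\ 0\le u\le h}|H_n(u,\eta)-\bar H_n(u,\eta)|.$$

The supremum extends over the whole column space. Since $\bar H_n$ is continuous in $u$, bounds on $\Delta_n$ also apply to Sievers's convention of counting equality with weight one half.

**LEMMA 2.1** Under (A1) and (A3), for every $h>0$,

$$\Delta_n(h)\le C\sqrt B\left(\frac pn+\sqrt{\frac{\gamma hp}{n}}\right),$$

where $C$ is an absolute constant.

**THEOREM 2.1** Let (A1), (A2) and one of the following hold:

(a) (A3) and $p=o(nh_n)$;

(b) (A3′), $\int f^r<\infty$ for some $r>2$, and $p=o(n\sqrt{h_n})$;

(c) (A3′) and $p\log\log(1/h_n)=o(n\sqrt{h_n})$.

Then $\Delta_n(t_0h_n)=o(h_n)$ for every $t_0>0$.

**REMARK 2.1** If $X$ has rank $p$, some $\eta\in V_n$ makes $p$ of the $Z_i(\eta)$ zero. With equal weights, taking $u=0$ gives $\Delta_n(h)\ge\binom p2/\binom n2$. Thus for equal weights the growth condition in (b) is necessary for the conclusion for *every* sequence of designs of full column rank.

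To pass to the estimates, one assumption on the fit is needed.

**ASSUMPTION (A4)** For each $\epsilon>0$,

$$n^{-2}\,\#\{i<j:|\hat\eta_i-\hat\eta_j|>\epsilon\}\xrightarrow{P}0 .$$

This holds if $\sum_i(\hat\eta_i-\bar\eta)^2=o_P(n)$, where $\bar\eta$ is the average of the $\hat\eta_i$. Under Sievers's linear model assumptions this sum is $O_P(1)$.

**LEMMA 2.2** Let (A1), (A3) and (A4) hold and let $p=o(n)$. There are constants $0<t_1<t_2$ such that $P(t_1\le\hat t_\alpha\le t_2)\to1$.

**COROLLARY 2.1** Under the hypotheses of Theorem 2.1 and (A4), for every $t_0>0$,

$$\sup_{0\le t\le t_0}|h_n^{-1}\hat H_n(th_n)-2\gamma t|\xrightarrow{P}0 .$$

Moreover $\hat\gamma\xrightarrow{P}\gamma$ and $\gamma^*\xrightarrow{P}\gamma$.

Sievers's linear model result is contained in case (a), with $p$ fixed and $h_n=n^{-1/2}$. The next theorem shows that none of the growth conditions can be weakened. In it, the Wilcoxon fit means a minimizer of $\sum_{i<j}|\hat Z_i-\hat Z_j|$.

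**THEOREM 2.2** Let (A2) hold, and let $p_n$ be positive integers that violate the growth condition in one of the cases (a), (b), (c). Along a subsequence there are

- designs with at most $p_n$ columns,
- weights and a fixed density satisfying (A1) and the other requirements of that case, and
- a fit satisfying (A4),

such that, for some $c>0$ and every $t>0$,

$$P\{h_n^{-1}\hat H_n(th_n)\ge2\gamma t+c\}\to1. \tag{2.2}$$

The conclusion of Theorem 2.1 then fails, and neither $\hat\gamma$ nor $\gamma^*$ is consistent.

In (a) and (b) any admissible density can be used, with either the least squares or the Wilcoxon fit. In (b) and (c) the weights are equal. In (c) the density is

$$f(x)=\frac{c_1}{\sqrt x\,\log(1/x)},\qquad 0<x<\tfrac12 . \tag{2.3}$$

This is a worst case statement. It does not exclude a larger range of $p$ for a particular design and fit.

## 3. APPLICATION TO PARTICULAR FITS

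Assumption (A4) can be verified without any condition on the design. The Fourier argument below is familiar from minimum error entropy regression (Fan, Hu, Wu and Zhou, 2016).

**REMARK 3.1** Let (A1) hold and let $p=o(n)$. Then (A4) is satisfied by

(i) least squares with an intercept, if $Ee_1^2<\infty$;

(ii) the Wilcoxon fit, if $E|e_1|<\infty$;

(iii) a minimizer of $\sum_{i<j}\min(|\hat Z_i-\hat Z_j|,1)$, with no moment assumption.

The minima in (ii) and (iii) are attained, since the criteria are nonnegative and piecewise linear with finitely many pieces.

*Proof:* In (i), $\hat\eta$ differs by a constant vector from the projection of $e-Ee$ on the span of $\mathbf 1$ and $V_n$. This projection has expected squared length at most $(p+1)\operatorname{var}(e_1)=o(n)$.

For (ii) and (iii), let $\xi=e_1-e_2$, let $\phi$ be the characteristic function of $f$, and put

$$\kappa_M(d)=E\min(|\xi-d|,M)-E\min(|\xi|,M).$$

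Fourier inversion of $(M-|x|)_+$ gives

$$\kappa_M(d)=\frac1\pi\int|\phi(s)|^2\,\frac{(1-\cos Ms)(1-\cos ds)}{s^2}\,ds .$$

So $\kappa_M$ is continuous, is positive for $d\ne0$, and has a positive limit as $|d|\to\infty$.

Write ave for the average over $i<j$, and note that $\min(|x|,M)=M-\int_0^M1\{|x|\le u\}\,du$. Lemma 2.1 with equal weights and $h=M$ yields

$$\operatorname{ave}\big[\min(|\hat Z_i-\hat Z_j|,M)-\min(|e_i-e_j|,M)\big]=\operatorname{ave}\kappa_M(\hat\eta_i-\hat\eta_j)+o_P(1). \tag{3.1}$$

In (iii) the left side is nonpositive for $M=1$. Since $\inf_{|d|\ge\epsilon}\kappa_1(d)>0$, (A4) follows.

In (ii) the left side is at most $\operatorname{ave}(|e_i-e_j|-M)_+$, whose expectation tends to zero as $M\to\infty$. The function $\rho(d)=E|\xi-d|-E|\xi|$ is even and has $\rho''=2g$, so $\rho(d)\ge\rho(\epsilon)>0$ for $|d|\ge\epsilon$. Also

$$\kappa_M(d)\ge\begin{cases}\rho(d)-E(|\xi|-M/2)_+, & |d|\le M/2,\\ M/2-2E|\xi|, & |d|>M/2.\end{cases}$$

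Hence $\inf_{|d|\ge\epsilon}\kappa_M(d)\ge\rho(\epsilon)/2$ for all large $M$. Letting $n\to\infty$ and then $M\to\infty$ in (3.1) gives (A4). ∎

The choice $h_n=(p/n)^{1/2}$ satisfies (A2) and the growth condition in (a) whenever $p=o(n)$. This gives the following result.

**COROLLARY 3.1** Let (A1) and (A3) hold, let $p=o(n)$, and take $h_n=(p/n)^{1/2}$. With any fit in Remark 3.1, under its stated moment condition, $\hat\gamma$ and $\gamma^*$ are consistent for every sequence of designs and coefficients.

## 4. DESIGNS OF PROPORTIONAL DIMENSION

The range in Corollary 3.1 cannot be enlarged by using a different estimate. The proof uses the classical device of characteristic functions that agree on an interval (Feller, 1971, Section XV.2).

**THEOREM 4.1** Suppose $\limsup p_n/n>0$. There are smooth bounded densities $f_0,f_1$ with all moments finite and $\gamma_1=\frac32\gamma_0$, where $\gamma_l=\int f_l^2$, with the following property. Along a subsequence there are designs with at most $p_n$ columns for which every estimate $\tilde\gamma$ satisfies

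$$\max_{l=0,1}\ \sup_\beta P_{\beta,f_l}(|\tilde\gamma-\gamma_l|\ge\gamma_0/4)\ge\tfrac12 .$$

*Proof:* Choose an integer $k$ with $p_n\ge n/k$ along a subsequence. Split the observations into $\lfloor n/k\rfloor$ blocks with sizes in $[k,2k)$. A block of size $m$ receives one column, equal to $x=(1,2,\dots,2^{m-1})'$ on the block and zero elsewhere.

Let $f_0$ be a Schwartz density whose characteristic function $\phi$ is supported in $[-1,1]$. Put $T=4^k$ and $f_1(y)=f_0(y)(1+\cos Ty)$. This density has characteristic function

$$\phi_1(t)=\phi(t)+\tfrac12\phi(t-T)+\tfrac12\phi(t+T),$$

so $\gamma_1=\frac32\gamma_0$ by Plancherel's theorem.

Take $\beta_0=0$ and give the coefficients independent prior densities $f_0$. Under $f_1$ a block has characteristic function $\phi(x't)\prod_j\phi_1(t_j)$. Expand the product. Every term other than $\prod_j\phi(t_j)$ is supported where $t=T\epsilon+v$, with $0\ne\epsilon\in\{-1,0,1\}^m$ and $\max|v_j|\le1$. There $|x'\epsilon|\ge1$, so $|x't|\ge T-2^m>1$ and $\phi(x't)=0$.

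Thus $Y$ has the same marginal law under $f_0$ and $f_1$. The events $\{|\tilde\gamma-\gamma_l|<\gamma_0/4\}$, $l=0,1$, are disjoint, so one of them has marginal probability at most $1/2$. ∎

## 5. APPENDIX

Put $a_{ji}=a_{ij}$. All suprema below are of Borel functions over finite dimensional sets and so are measurable after completion. For $\theta=(\eta,u)\in V_n\times[0,h]$ let

$$A_\theta(i,j,x)=1\{|x-\eta_i+\eta_j|\le u\}.$$

Two standard facts will be used.

*Covering.* Each $A_\theta$ is the indicator of an intersection of two sets $\{\psi\le0\}$, with $\psi$ in a fixed linear space of dimension at most $p+2$. The class therefore has Vapnik–Chervonenkis dimension at most $Cp$. For every probability measure $\omega$ and $0<\epsilon\le1$, it contains an $\epsilon$-net in $L_1(\omega)$ with

$$\log(\text{cardinality})\le Cp\log(2/\epsilon). \tag{5.1}$$

See van der Vaart and Wellner (1996, Section 2.6).

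*Chaining.* Let $\sigma_i,\sigma_j'$ be independent random signs. Consider a set of vectors $(b_i)$ or arrays $(b_{ij})$ of Euclidean norm at most $R$, with covering numbers $N(x)$. Then

$$E\sup\Big|\sum\sigma_ib_i\Big|\le C\int_0^R\sqrt{\log 2N(x)}\,dx,\qquad E\sup\Big|\sum\sigma_i\sigma'_jb_{ij}\Big|\le C\int_0^R\log 2N(x)\,dx. \tag{5.2}$$

See de la Peña and Giné (1999, Section 5.1).

### Proof of LEMMA 2.1

If $G$ is a uniformly random subset of $\{1,\dots,n\}$, then

$$H_n(u,\eta)=2E_G\sum_{i\in G,\,j\notin G}a_{ij}A_\theta(i,j,e_i-e_j).$$

By Jensen's inequality it is enough to bound the centered double sum for a fixed $G$. Its Hoeffding decomposition has one degenerate term and two linear terms.

Symmetrize first over $i\in G$ and then over $j\notin G$. The expected supremum of the degenerate term is at most

$$4E\sup_\theta\Big|\sum_{i\in G,\,j\notin G}\sigma_i\sigma_j'a_{ij}A_\theta(i,j,e_i-e_j)\Big|.$$

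Condition on the errors and apply (5.1), with $\omega$ putting mass proportional to $a_{ij}^2$ at $(i,j,e_i-e_j)$. By (5.2) the last display is at most $Cp\sqrt B/n$.

The two linear terms are alike. One of them is the centered sum over $i\in G$ of

$$\psi_i(\theta)=\sum_{j\notin G}a_{ij}\int A_\theta(i,j,e_i-y)f(y)\,dy .$$

Cut the line into intervals of length $h$, and rank those of positive probability so that their probabilities satisfy $\pi_1\ge\pi_2\ge\cdots$. The Cauchy–Schwarz inequality gives $\sum\pi_k^2\le\gamma h$, so $\pi_k\le(\gamma h/k)^{1/2}$.

For $l\ge0$ let $F_l$ be the union of the intervals with ranks in $[2^l,2^{l+1})$, and put $q_l=(\gamma h2^{-l})^{1/2}$. Then $F_l$ has probability at most $2^lq_l$. Its intersection with any interval of length $2h$ has probability at most $3q_l$.

Let $\psi^{(l)}$ be $\psi$ with the integral restricted to $F_l$. Put $a_i=\sum_{j\notin G}a_{ij}$ and $R^2=\sum_{i\in G}a_i^2\le B/n$. Then $\|\psi^{(l)}(\theta)\|\le3q_lR$. By the Cauchy–Schwarz inequality,

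$$\|\psi^{(l)}(\theta)-\psi^{(l)}(\theta')\|^2\le(2^lq_lR)^2\int|A_\theta-A_{\theta'}|\,d\omega .$$

Here $\omega$ is the law of $(i,j,e_i-y)$ under the probability measure proportional to $a_ia_{ij}f(y)1_{F_l}(y)\,dy$, with the errors held fixed.

Symmetrization, (5.1) and (5.2) now bound the contribution of $F_l$ by

$$C\int_0^{3q_lR}\{p\log(2+2^lq_lR/x)\}^{1/2}\,dx\le Cq_lR\sqrt{p(l+1)} .$$

The sum over $l$ is at most $C(B\gamma hp/n)^{1/2}$. ∎

### Proof of THEOREM 2.1

Case (a) follows from Lemma 2.1. The hypotheses of (b) and (c) are unchanged when $h_n$ is multiplied by a constant, so take $t_0=1$. Write

$$h=h_n,\qquad L=\log(1/h),\qquad \Lambda=n\sqrt h,\qquad m_0=\lceil L^2\rceil .$$

By (A2), $\Lambda/L^3\to\infty$. Only $\dim V_n\le p$ will be used. We may therefore replace $p$ by $\max(p,\lceil\Lambda/L\rceil)$, which preserves (b) and (c). For large $n$ we then have

$$m_0\le p,\qquad m_0\Lambda/p\le2L^3. \tag{5.3}$$

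Let $e^+$ and $e^-$ be independent copies of $e$. For a Borel set $D$, let $T_m(D)$ be the maximum, over $\eta\in V_n$ and $z\in\mathbb R^m$, of the number of pairs $(i,s)$, $s=\pm$, such that

$$e_i^s\in D\quad\text{and}\quad e_i^s-\eta_i\in\bigcup_{\ell=1}^m[z_\ell,z_\ell+h].$$

The first lemma shows that the entropy cost of choosing $\eta$ depends only on the expected number of errors in $D$.

**LEMMA 5.1** Let $1\le m\le p$. Suppose that $2n\int_Df\le\nu$, and that $2n\int_{D\cap F}f\le\lambda$ whenever $F$ has Lebesgue measure at most $mh$. Then for every integer $w\ge1$,

$$P\{T_m(D)\ge2p+w\}\le(3+3m\nu/p)^{2p}(3\lambda/w)^w. \tag{5.4}$$

Consequently, with $\|T\|_2=(ET^2)^{1/2}$,

$$\|T_m(D)\|_2\le C\{\lambda+p\log(3+3m\nu/p)\}. \tag{5.5}$$

If also $3\lambda/p\le\delta\le\frac12$ and $3+3m\nu/p\le\delta^{-K}$ for some $K\ge1$, then

$$\|T_m(D)\|_2\le CKp. \tag{5.6}$$

*Proof:* Suppose that $2p+w$ pairs are counted by some $(\eta,z)$. Assign to each of them an interval $\ell(i,s)$ in which it is counted. The inequalities

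$$0\le e_i^s-\eta_i-z_{\ell(i,s)}\le h$$

for these pairs define a nonempty polyhedron in $V_n\times\mathbb R^m$.

A minimal face of this polyhedron is an affine subspace. It is the solution set of $k\le p+m\le2p$ linearly independent equations, each obtained by making one of the inequalities an equality. These equations belong to $k$ distinct pairs. Their solution of least norm lies in the polyhedron, so it counts at least $w$ other pairs. That solution depends only on the $k$ pairs, their errors, and one of $2m$ labels for each pair, giving an interval and an endpoint.

Fix the $k$ pairs and their labels. Their errors all lie in $D$ with probability at most $(\nu/2n)^k$. Given these errors, the other pairs are counted independently, each with probability at most $\lambda/2n$. A union bound gives

$$P\{T_m(D)\ge2p+w\}\le\sum_{k=0}^{2p}\frac{(2m\nu)^k}{k!}\cdot\frac{\lambda^w}{w!}.$$

Since $\sum_{k\le v}x^k/k!\le3^v\max(1,x/v)^v$ and $w!\ge(w/3)^w$, this proves (5.4).

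For $w\ge6\lambda$ the last factor of (5.4) is at most $2^{-w}$, which gives (5.5). Under the additional conditions, (5.4) is at most $\delta^{w-2Kp}$ for $w\ge p$, which gives (5.6). ∎

For $\eta\in V_n$, let $N_k(\eta)$ count the $2n$ points $e_i^s-\eta_i$ that fall in the bin $[kh,(k+1)h)$. Let $U^2$ be the supremum over $\eta$ of the sum of the $m_0$ largest values of $N_k(\eta)^2$.

**LEMMA 5.2** In cases (b) and (c), $EU^2=o(\Lambda^2)$.

*Proof:* Write $T_m=T_m(\mathbb R)$. The $m$th largest bin count is at most $T_m/m$, so

$$U^2\le\sum_{m\le m_0}(T_m/m)^2. \tag{5.7}$$

*Case (b).* Take $\nu=2n$ and, by Hölder's inequality, $\lambda=2n\|f\|_r(mh)^{1-1/r}$. By (5.3),

$$3\lambda/p\le CL^3h^{1/2-1/r},\qquad m\nu/p\le CL^3h^{-1/2}.$$

For large $n$, (5.6) applies with $\delta=h^\tau$ and $K=1/\tau$, where $\tau=(1/2-1/r)/2$. Hence $EU^2=O(p^2)=o(\Lambda^2)$.

*Case (c).* Put $\delta_l=L^{-8\cdot2^l}$, and let $J$ be the least $l\ge1$ with $\delta_l\le\sqrt h$. Then $J\le C\log L$. Partition the line into

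$$D_0=\{\sqrt h f>\delta_0\},\qquad D_l=\{\delta_l<\sqrt h f\le\delta_{l-1}\}\ \ (1\le l<J),\qquad D_J=\{\sqrt h f\le\delta_{J-1}\}.$$

For every $D_l$ we may take $\nu=2(1+\gamma)\Lambda/\delta_l$. For $l<J$ this follows from $\int_{\{f>y\}}f\le\gamma/y$. For $l=J$ it follows from $n\le\Lambda/\delta_J$.

For $l\ge1$ take $\lambda=2m\Lambda\delta_{l-1}$. We have $\delta_l=\delta_{l-1}^2$ and $\delta_{l-1}\le L^{-8}$. So for large $n$, uniformly in $l$ and $m\le m_0$, (5.3) gives

$$3\lambda/p\le\delta_{l-1}^{1/2},\qquad 3+3m\nu/p\le\delta_{l-1}^{-3}.$$

Thus (5.6), with $K=6$, yields $\|T_m(D_l)\|_2\le Cp$.

For $D_0$ take $\lambda=\Pi_m:=2n\int_0^{mh}f^*$, where $f^*$ is the decreasing rearrangement of $f$. Here $3+3m\nu/p\le L^{12}$ for large $n$, so (5.5) yields $\|T_m(D_0)\|_2\le C(\Pi_m+p\log L)$.

Since $T_m\le\sum_{l=0}^JT_m(D_l)$, it follows that

$$\|T_m\|_2\le C(\Pi_m+p\log L).$$

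Hardy's inequality and the Cauchy–Schwarz inequality give

$$\sum_{m\le m_0}(\Pi_m/m)^2\le4\sum_{m\le m_0}(\Pi_m-\Pi_{m-1})^2\le16\Lambda^2\int_0^{m_0h}(f^*)^2 .$$

The last integral tends to zero because $m_0h\to0$. Also $p\log L=o(\Lambda)$, so (5.7) proves the lemma. ∎

We can now bound $\Delta=\Delta_n(h)$. Put

$$A_{ij}^{ss'}=A_\theta(i,j,e_i^s-e_j^{s'}),\qquad d_i^s(\theta)=\sum_{j\ne i}\sum_{s'=\pm}a_{ij}A_{ij}^{ss'}.$$

For a vector of signs $\sigma$, let $H^\sigma$ be $H_n$ computed from the errors $e_i^{\sigma_i}$. Since

$$A_{ij}^{\sigma_i\sigma_j}=\tfrac14\sum_{s,s'}(1+s\sigma_i)(1+s'\sigma_j)A_{ij}^{ss'},$$

the quadratic terms in $\sigma$ cancel in $H^\sigma-H^{-\sigma}$. For independent random signs, symmetrization therefore gives

$$\Delta\le E\sup_\theta|H^\sigma-H^{-\sigma}|=\tfrac12E\sup_\theta\Big|\sum_{i,s}\sigma_i\,s\,d_i^s(\theta)\Big|. \tag{5.8}$$

Let $\Sigma=\sup_\theta\sum_{i,s}d_i^s(\theta)$. Because $\sum_{i,s}d_i^s=8E_\sigma H^\sigma$, (2.1) implies

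$$E\Sigma\le8(2\gamma h+\Delta). \tag{5.9}$$

Condition on $e^+$ and $e^-$. Apply (5.1) with $\epsilon=h^2$ to the measure that gives mass $a_{ij}/4$ to each $(i,j,e_i^s-e_j^{s'})$, $i<j$. Restricting $\theta$ to the resulting net changes the right side of (5.8) by at most $4h^2$. The net has at most $\exp(CpL)$ elements.

For each $\theta$ in the net, select $m_0$ fullest bins. Mark $(i,s)$ if the bin containing $e_i^s-\eta_i$ is selected or is adjacent to a selected bin. By (A3′), a point in bin $k$ has

$$d_i^s\le Bn^{-2}(N_{k-1}+N_k+N_{k+1}).$$

For a bin of marked points, the largest of these three counts is attained at a selected bin. Each selected bin is used in this way at most three times. Therefore

$$\sum_{\text{marked}}d_i^s\le9Bn^{-2}U^2 .$$

For an unmarked point each of the three counts is at most $U/\sqrt{m_0}\le U/L$. Therefore

$$\sum_{\text{unmarked}}(d_i^s)^2\le3Bn^{-2}L^{-1}U\Sigma .$$

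The marks do not depend on $\sigma$. Bound the marked part of (5.8) by its absolute sum, and apply the maximal inequality for finitely many sub-Gaussian variables to the unmarked part. The factor $L$ from the size of the net cancels $L^{-1}$. Taking expectations over the errors, we obtain

$$\Delta\le4h^2+CBn^{-2}EU^2+Cn^{-1}(Bp\,EU\,E\Sigma)^{1/2}.$$

By Lemma 5.2 and $p=o(\Lambda)$, both $EU^2$ and $p\,EU$ are $o(n^2h)$. With (5.9) this gives

$$\Delta\le o(h)+o(1)\{h(h+\Delta)\}^{1/2}\le o(h)+o(1)\Delta .$$

As $\Delta\le1$, it follows that $\Delta=o(h)$. ∎

### Proof of LEMMA 2.2 and COROLLARY 2.1

Assumptions (A3) and (A4) and the Cauchy–Schwarz inequality imply that, for each $\epsilon>0$,

$$\sum_{i<j}a_{ij}1\{|\hat\eta_i-\hat\eta_j|>\epsilon\}\xrightarrow{P}0. \tag{5.10}$$

For fixed $u>0$, Lemma 2.1, (2.1) and (5.10) give $\hat H_n(u)\xrightarrow{P}\int_{-u}^ug$. The limit is a continuous distribution function that vanishes at zero. This proves Lemma 2.2.

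Since $g$ is bounded and continuous, (2.1) and (5.10) also give

$$\sup_{0<u\le t_0h_n}|\bar H_n(u,\hat\eta)/(2u)-\gamma|\xrightarrow{P}0 .$$

Together with Theorem 2.1, this is the uniform convergence in the corollary. Each of (a), (b), (c) implies $p=o(n)$, so Lemma 2.2 yields the consistency of $\hat\gamma$. Using the uniform convergence on either side of $t=1/(2\gamma)$ gives $\hat t_{h_n}/h_n\xrightarrow{P}1/(2\gamma)$, which is the consistency of $\gamma^*$. ∎

### Proof of THEOREM 2.2

Keep the notation $h$, $L$ and $\Lambda$. In each construction the rows of $X$ vanish outside a nonrandom set $S$ of $o(n)$ indices, so (A4) holds for every fit.

The pairs outside $S$ will have equal weights $(1+o(1))/\binom n2$. Their contribution to $\hat H_n(th)$ has mean $(2\gamma t+o(1))h$. An interval of length $2th$ has probability $O(\sqrt h)$, so the variance of this contribution is $O(h/n^2+h^{3/2}/n)=o(h^2)$. To prove (2.2), it therefore suffices to find a further contribution from pairs inside $S$ that is at least a fixed multiple of $h$, not depending on $t$.

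*Cases (a) and (b).* Along a subsequence, $p_n\ge c_0nh$ or $p_n\ge c_0\Lambda$, respectively, for some $c_0>0$. Put $k=1+\lceil c_0nh\rceil$ in (a) and $k=1+\lceil c_0\Lambda\rceil$ in (b). Let $S=\{1,\dots,k\}$, and let $V_n$ consist of the vectors supported on $S$ with sum zero. Its dimension is $k-1\le p_n$.

The least squares and Wilcoxon fits minimize $\sum_{i<j}|\hat Z_i-\hat Z_j|^q$, with $q=2$ and $q=1$ respectively. Replacing the residuals in $S$ by their average is a move within $V_n$. By convexity it does not increase the sum over pairs with exactly one index in $S$. It strictly decreases the sum within $S$ unless those residuals are already equal. Both fits therefore tie all $k$ residuals.

In (b), with equal weights, the ties contribute $\binom k2/\binom n2\ge c_0^2h$. In (a) take

$$a_{ij}=\Big(1-\frac kn\Big)\binom n2^{-1}+\frac kn\binom k2^{-1}1\{i,j\in S\}.$$

These weights satisfy (A3), and the ties contribute at least $k/n\ge c_0h$.

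*Case (c).* The density (2.3) is square integrable. Along a subsequence, $p_n\log L\ge c_0\Lambda$ for some $c_0>0$. Put

$$k=\Big\lceil\frac{c_0\Lambda}{\log L}\Big\rceil,\qquad J=\Big\lfloor\frac{\log L}{4}\Big\rfloor,\qquad m=\Big\lfloor\frac n{kJL}\Big\rfloor,\qquad K_j=L^{2\cdot8^j}\quad(0\le j\le J).$$

Then $k\le p_n$, $kJ\sim c_0\Lambda/4$ and $m\sim4/(c_0L\sqrt h)$. Also $\log K_J\le2L^{0.52}\log L$, so $hK_J\le\sqrt h$ for large $n$.

Let $S$ consist of $k$ groups, each made of $J$ blocks of $m$ indices. Thus $|S|\le n/L$. Each group has one column, with entries $x_i=hK_j$ on its $j$th block and zero outside the group.

Take $\beta_0=0$ and $\beta=0$. Estimate the coefficient of a group by the least $b$ that maximizes the number of its indices with

$$-h/L\le Y_i-bx_i\le0. \tag{5.11}$$

For $i$ in block $j$, (5.11) says that $b\in[e_i/x_i,\ e_i/x_i+\ell_j]$, where $\ell_j=1/(LK_j)$.

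We claim that, with probability tending to one, a given group contains $J$ such intervals that are nested. Start with $I_0=[\frac12,\frac12+\ell_0]$. Suppose that an interval $I_{j-1}\subset[\frac12,1]$ of length $\ell_{j-1}$ has been chosen using the earlier blocks. Call an index $i$ of block $j$ good if $e_i/x_i$ lies in the left half of $I_{j-1}$. Since $\ell_j\le\ell_{j-1}/2$, the interval of the first good index is contained in $I_{j-1}$ and can be taken as $I_j$.

On $[hK_j/2,hK_j]\subset[h,\sqrt h]$ we have $f\ge c_1(hK_j)^{-1/2}/L$. Given the earlier blocks, the indices of block $j$ are therefore independently good, each with probability at least

$$\frac{c_1\sqrt{hK_j}}{2L^2K_{j-1}} .$$

Since $\sqrt{K_j}=K_{j-1}^4$ and $K_{j-1}\ge L^2$, the product of this probability with $m$ is at least $c_2K_{j-1}^3/L^3\ge c_2L^3$ for a constant $c_2>0$. The construction fails in a given group with probability at most $J\exp(-c_2L^3)\to0$. This proves the claim.

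By Markov's inequality, with probability tending to one at least half of the groups succeed. In each of them the fit places at least $J$ residuals in $[-h/L,0]$. So at least $kJ/2$ residuals lie in one interval of length $h/L$, and $h/L\le th$ for large $n$. With equal weights their pairs contribute at least $(1-o(1))c_0^2h/64$. This proves (2.2).

*Consequences.* By (2.1), relation (2.2) contradicts $\Delta_n(t_0h)=o(h)$.

The designs constructed above have $o(n)$ columns, so Lemma 2.2 applies. By monotonicity and a finite grid, (2.2) holds simultaneously for all $t\in[t_1,t_2]$ with $c/2$ in place of $c$. Hence $P\{\hat\gamma\ge\gamma+c/(4t_2)\}\to1$.

Finally, choose $0<t<1/(2\gamma)$ with $2\gamma t+c>1$. With probability tending to one, $\hat t_{h}\le th$, and then $\gamma^*\ge1/(2t)>\gamma$, where $1/0$ is read as $\infty$. ∎
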